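# Multi-item lot-sizing with joint set-ups, stock upper bounds and fixed charges: the approximation threshold

Claude

*Autonomous unpublished manuscript*

#### Abstract

We consider multi-item lot-sizing with integer quantities and no backlogging. The production cost in each period is a nondecreasing function of the total output, and the storage costs are nondecreasing functions of the individual stocks and of the total stock. This covers arbitrary capacities, joint set-up costs, and upper bounds and fixed charges on the stocks, but not item-specific set-ups. Let $P$ be the largest total demand of an item. We derive valid inequalities that lead to a deterministic polynomial-time algorithm with approximation ratio $\ln\ln P+O(\ln\ln\ln P)$. The leading term is the exact worst-case integrality gap of our formulation. For demands written in binary it is also the best possible ratio: achieving $(1-\varepsilon)\ln\ln P$ is NP-hard, even with constant capacity and stationary fixed charges. Finally, when the charges are paid in advance of a list of capacity scenarios, the threshold for unary instances of length $\Lambda$ is $\ln\ln\Lambda$, unless NP has quasi-polynomial algorithms.

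**Keywords:** mixed integer programming, multi-item lot-sizing, stock fixed costs, knapsack cover inequalities, approximation threshold.

## 1 Introduction

Strong formulations of single-item lot-sizing sets are valued largely for their use in models where many items compete for one resource. Here we determine how strong a tractable relaxation of such a model can be when the stocks carry upper bounds and fixed charges. Production costs depend on the total output, all costs are nondecreasing, quantities are integer and backlogging is not allowed. With $P$ denoting the largest total demand of an item, we obtain

(i) a family of valid inequalities and a deterministic rounding algorithm with ratio $\ln\ln P+O(\ln\ln\ln P)$ (Theorem 7);

(ii) matching lower bounds: ratio $(1-\varepsilon)\ln\ln P$ is NP-hard for demands written in binary (Theorem 9), and the formulation has gap $\ln\ln P-O(\ln\ln\ln P)$ even with unit capacities (Theorem 10);

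(iii) for a variant with capacity scenarios, the threshold $\ln\ln\Lambda$ in the length $\Lambda$ of a unary input, where the lower bound assumes that NP has no quasi-polynomial algorithms (Theorem 12).

Single-item problems with fixed charges on the stocks were studied by Van Vyve and Ortega [17] and by Atamtürk and Küçükyavuz [1]. Van Hoesel and Wagelmans [16] gave approximation schemes for one item with monotone holding costs. Our starting point is the paper of Di Summa and Wolsey [7]. They describe the convex hull of the discrete lot-sizing set with a variable upper bound on the initial stock, and they ask for further inequalities that exploit the production capacity. For integer data, our inequalities extend those of their knapsack relaxation to all periods, many items and arbitrary capacities.

Convexifying the items one at a time is not enough. Take one period of capacity $2P-2$, a non-storable item with demand $P-1$, and an item with demand $P$ and a unit fixed charge on its initial stock. The optimum is 1, but the single-item hulls and the capacity constraint admit a point of cost $1/P$.

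For several items with *linear* holding costs, Levi, Lodi and Sviridenko [12] obtained ratio 2 under constant capacities, and Li [13] obtained ratio 10 under arbitrary capacities. The closest nonlinear result is the $O(\log\log P)$-approximation of Bansal and Pruhs [2] for preemptive single-machine scheduling with general costs. After reversing time, their problem is the case of ours with pure stock fixed charges, no production costs and a single demand per item. In all three papers each demand can be treated as an item of its own. This fails for general stock fixed charges, because one payment serves demands of many different sizes. We know of no earlier sublogarithmic guarantee for that case.

We use the knapsack cover inequalities of Carr et al. [4], written as sums of minima as in Fielbaum, Morales and Verschae [10]. The rounding builds on the quasi-uniform sampling of Varadarajan [18], Chan et al. [5] and Bansal and Pruhs [3]. The new step is to serve all size classes with one sample, deterministically and with leading constant one. For column-sparse covering programs, logarithmic bounds with leading constant one can be found in [6].

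In §2 we state the model and derive the inequalities. The rounding procedure is developed in §3 and the lower bounds are proved in §4. Some limitations are discussed in §5.

## 2 Multi-item lot-sizing with variable upper bounds on the stocks

There are $m$ items and $n$ periods, and item $i$ has demand $d^i_t\in\mathbb Z_+$ in period $t$. The problem is

$$
\begin{aligned}
\min\quad&\sum_{t=1}^n f_t\Big(\sum_{i=1}^m x^i_t\Big)+\sum_{t=0}^n\sum_{i=0}^m g^i_t(s^i_t)\\
\text{subject to}\quad&s^i_{t-1}+x^i_t=d^i_t+s^i_t,&&1\le i\le m,\ 1\le t\le n,\\
&s^0_t=s^1_t+\dots+s^m_t,&&0\le t\le n,\\
&x,s\ \text{nonnegative and integer}.
\end{aligned}\tag{1}
$$

Thus "item 0" is the aggregate, and $g^0_t$ is the cost of a shared warehouse. As in [7], the initial stocks are variables. All cost functions map $\mathbb Z_+$ to $\mathbb Q_+\cup\{\infty\}$, are nondecreasing, vanish at 0 and can be evaluated in polynomial time. The main example is

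$$
g^i_t(s)=c^i_t+h^i_ts\quad\text{for }0<s\le u^i_t,\qquad g^i_t(s)=\infty\quad\text{for }s>u^i_t,
$$

with $f_t$ of the same type. We write $D^i_t=d^i_1+\dots+d^i_t$, $D^0_t=\sum_{i\ge1}D^i_t$ and $P=\max\{16,D^1_n,\dots,D^m_n\}$. Truncating the cumulative supply of each item at its total demand increases no cost. Hence only arguments up to $D^0_n$ matter.

### 2.1 A pure 0-1 formulation

An instance is in *step form* if its costs are given by a finite list $E$ of *bounds*. Each $e\in E$ has a period $t_e$, a level $u_e\in\mathbb Z_+$ and a charge $c_e\in\mathbb Q_{>0}\cup\{\infty\}$, which is paid if the bound is exceeded. A production bound $e\in E_t$ reads $\sum_ix^i_t\le u_e$. A stock bound $e\in E^i$, $0\le i\le m$, reads $s^i_{t_e}\le u_e$. We refer to the periods and items as *agents*, so that every bound belongs to one agent.

Every instance can be put in step form at the loss of a factor $1+\varepsilon$. For a cost function $g$, use binary search to find the first argument at which $g$ is positive. Then repeatedly find the first argument at which $g$ exceeds $1+\varepsilon$ times the value last recorded. The resulting step function $\hat g$ satisfies $\hat g\le g\le(1+\varepsilon)\hat g$ on $\{0,\dots,D^0_n\}$. Its number of steps is polynomial in the input length and $1/\varepsilon$. Until Theorem 7 we assume step form.

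Call $W\subseteq E$ *feasible* if some production plan respects all the bounds outside $W$. We want a feasible set minimizing $c(W)$. For $e\in E^i$ put $U_e=D^i_{t_e}+u_e$, and define, with $\min\emptyset=\infty$,

$$
C_t(W)=\min\{u_e:e\in E_t\setminus W\},\qquad A^i_a(W)=\min\{U_e:e\in E^i\setminus W,\ t_e\ge a\}.
$$

Note that $A^i_a(W)\ge D^i_a$ and that $A^i_a(W)$ is nondecreasing in $a$. A *row* is a triple $(I,a,b)$, where $0\le a<b\le n$ and $I$ is either $\{1,\dots,m\}$ or $\{0\}$.

**Proposition 1** *A set $W$ is feasible if and only if every row satisfies*

$$
\sum_{i\in I}\big(D^i_b-A^i_a(W)\big)^+\le\sum_{t=a+1}^bC_t(W).\tag{2}
$$

*In that case a corresponding plan with zero final stock can be found in polynomial time.*

*Proof.* We omit $W$ and write $C(a,b]$ for the right-hand side of (2). The cumulative supply $D^i_t+s^i_t$ is nondecreasing in $t$. It is therefore at most $A^i_a$ at time $a$, and it is at least $D^i_b$ at time $b$. This proves necessity.

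Now assume (2), and let $X_t=\max_{t\le b\le n}(D^0_b-C(t,b])$. Then $X_n=D^0_n$ and $X_{t-1}=\max\{D^0_{t-1},X_t-C_t\}$, so $0\le X_t-X_{t-1}\le C_t$. The rows with $I=\{0\}$ give $D^0_t\le X_t\le A^0_t$. Thus the total cumulative supply $X$ respects the production and warehouse bounds.

It remains to divide this supply among the items. Give period $t\ge1$ exactly $X_t-X_{t-1}$ slots, and give period 0, which represents the initial stock, $X_0$ slots. The $k$th unit of item $i$ needs a slot in the window from $\min\{t:A^i_t\ge k\}$ to $\min\{t:D^i_t\ge k\}$. As the windows are intervals, Hall's condition need only be checked on intervals of periods.

The interval $[0,b]$ contains $D^0_b\le X_b$ windows. The interval $(a,b]$ contains $L(a,b):=\sum_{i\ge1}(D^i_b-A^i_a)^+$ windows. Let $b'$ attain the maximum defining $X_a$. If $b'\ge b$, then
$$X_b\ge D^0_{b'}-C(b,b']=X_a+C(a,b]\ge X_a+L(a,b).$$
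If $b'<b$, then, noting that $L(a,a)=0$,
$$X_b-X_a\ge D^0_b-D^0_{b'}+C(a,b']\ge D^0_b-D^0_{b'}+L(a,b')\ge L(a,b).$$
So an assignment exists. After merging the units of an item that have equal windows, it is found by one maximum flow computation. □

### 2.2 Valid inequalities

Let $w_e$ be the 0-1 variable indicating that $e\in W$. Fix a set $B\subseteq E$ and a row $(I,a,b)$ that $B$ violates. Put

$$
L_i=\big(D^i_b-A^i_a(B)\big)^+,\qquad R=\sum_{i\in I}L_i-\sum_{t=a+1}^bC_t(B)>0.
$$

The bounds that prevent an agent from reducing this deficit by $v$ units are

$$
\begin{aligned}
H^i(v)&=\{e\in E^i\setminus B:\ t_e\ge a,\ U_e<A^i_a(B)+v\},&&i\in I,\ 1\le v\le L_i,\\
H_t(v)&=\{e\in E_t\setminus B:\ u_e<C_t(B)+v\},&&a<t\le b,\ v\ge1.
\end{aligned}
$$

These sets are nonempty and grow with $v$. Hence the functions

$$
\alpha(v)=\sum_{i\in I:\,L_i\ge v}\ \min_{e\in H^i(v)}w_e,\qquad\beta(v)=\sum_{t=a+1}^b\ \min_{e\in H_t(v)}w_e
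$$

are nonincreasing for every $w\ge0$. Consider the inequality

$$
\sum_{v=1}^R\big(\alpha(v)+\beta(v)\big)\ge R.\tag{3}
$$

**Proposition 2** *The incidence vector of $W$ satisfies (3) if and only if $B\cup W$ satisfies (2) for the given row. In particular, (3) is valid for all feasible sets.*

*Proof.* The *gain* of item $i\in I$ is $L_i-(D^i_b-A^i_a(B\cup W))^+$. The gain of period $t\in(a,b]$ is $C_t(B\cup W)-C_t(B)$. Item $i$ gains at least $v$ exactly when $v\le L_i$ and $H^i(v)\subseteq W$, and period $t$ does so exactly when $H_t(v)\subseteq W$. Thus the left-hand side of (3) is the sum of the gains, each truncated at $R$. It is at least $R$ if and only if the sum of the gains is at least $R$. The last statement holds because supersets of feasible sets are feasible. □

Let $Q$ be the set of $w\in[0,1]^E$ that satisfy all inequalities (3) and have $w_e=0$ whenever $c_e=\infty$. The objective $cw$ is summed over the finite charges.

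Each inequality (3) is equivalent to finitely many linear ones, obtained by choosing one term in each minimum. So $Q$ is a polytope. The sets $H^i(v)$ and $H_t(v)$ change at only polynomially many values of $v$. Therefore, for given $B$ and $w$, one can check (3) for all rows in polynomial time and return a violated linear inequality if there is one.

**Remark 3** Take one item with unit capacities, set-up variables $y_t$, and $s_0\le uw$ with $u$ integer. Let $B$ consist of the set-ups in $S\subseteq\{1,\dots,b\}$, and let $a=0$. Then $R=D_b-|S|$, and (3) reads
$$\min\{u,R\}\,w+\sum_{t\le b,\ t\notin S}y_t\ge R.$$
For integer data these inequalities and the simple bounds imply (30)–(31) of [7], and so describe the convex hull of the knapsack relaxation studied there.

## 3 The strength of the formulation

We first prove a sampling lemma that does not refer to lot-sizing. We then apply it to (3), for each value of $v$ separately.

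### 3.1 A sampling lemma

A *segment* consists of an interval of integers and an integer *key*. Given a finite collection of segments, a position $p$ and an interval of keys, the corresponding *trace* is the set of segments that contain $p$ and have their key in that interval.

Suppose the collection is linearly ordered. For a trace $S$ and $\sigma\in S$, let $S_\sigma$ consist of $\sigma$ and all later members of $S$. Let $\mathcal T(\sigma)$ be the collection of distinct sets $S_\sigma$.

**Lemma 4** *One can find in polynomial time an order such that $\sum_{T\in\mathcal T(\sigma)}|T|^{-4}\le4$ for every segment $\sigma$.*

*Proof.* Let there be $N$ segments. For each $p$, list the segments containing $p$ by key, breaking ties in a fixed way. Every trace is a block of consecutive members of such a list. As $p$ increases, the list undergoes at most $2N$ single insertions and deletions. Each creates at most $d$ new blocks of size $d$. So there are at most $2Nd$ traces of size $d$, and

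$$
\sum_\sigma\ \sum_{\text{traces }T\ni\sigma}|T|^{-4}\le\sum_{d\ge1}2Nd\cdot d^{-3}<4N.
$$

Put first a segment whose inner sum is at most 4, delete it, and order the others recursively. □

Now let a finite set $E'$ be partitioned among agents, with finite costs $c\ge0$ and numbers $\pi\in[0,1]^{E'}$. A *chain* $\gamma$ has an agent, an integer key and an interval of integers $J_\gamma$. For each $p\in J_\gamma$ it specifies a nonempty set $H_\gamma(p)$ of elements of its agent. These sets either all increase or all decrease with $p$, and they are given by listing their changes. Write $H_\gamma=\bigcup_pH_\gamma(p)$.

The chains are partitioned into *families*. Within a family, chains of the same agent have disjoint intervals. Each family has an integer parameter $\Delta\ge1$, which we also denote by $\Delta_\gamma$ for its chains $\gamma$. We require

$$
\sum_{\gamma:\,e\in H_\gamma}1/\Delta_\gamma\le1\qquad\text{for all }e\in E'.\tag{4}
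$$

A *query* consists of a family, a position $p$ and an interval of keys. It *sees* the chains of that family that have $p\in J_\gamma$ and their key in that interval. Thus it sees at most one chain of each agent.

**Lemma 5** *Let $K\ge100$ be an integer with $\ln\Delta\le K$ for every family. In time polynomial in $K$ and the input length, one can find $W\subseteq\{e:\pi_e>0\}$ such that $c(W)\le(1+1/K)\sum_ec_e\pi_e$ and every query satisfies*

$$
2\ln K\cdot\big|\{\gamma\text{ seen}:H_\gamma(p)\subseteq W\}\big|\ \ge\ \Big(1-\frac{10}K\Big)\sum_{\gamma\text{ seen}}\ \min_{e\in H_\gamma(p)}\pi_e-\ln\Delta-25\ln K,\tag{5}
$$

*where $\Delta$ is the parameter of the family queried.*

*Proof.* We maintain a set $F$ of elements already bought and, for each agent, a list of $q$ subsets of its elements, called *copies*. Let $q_0$ be the power of 4 with $K^2\le q_0<4K^2$. Initially $F=\emptyset$, and $q$ is the least power of 4 that is at least $q_0$ and at least the number of agents. The $k$th copy of an agent consists of its elements with $\pi_e\ge k/q$. The potential

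$$
\Phi=c(F)+\frac1q\sum_{\text{copies }V}c(V)
$$

is initially at most $\sum_ec_e\pi_e$.

A chain $\gamma$ and a copy $V$ of its agent define a segment $\sigma=(\gamma,V)$. It has the key of $\gamma$ and the interval

$$
\{p\in J_\gamma:\ H_\gamma(p)\subseteq V,\ H_\gamma(p)\not\subseteq F\}.
$$

This is indeed an interval, by monotonicity. Put $c(\sigma)=c(V\cap H_\gamma)$. By (4),

$$
\sum_{\sigma=(\gamma,V)}c(\sigma)/\Delta_\gamma\le q\Phi.\tag{6}
$$

For a query, let $S$ be its trace among the segments of its family. Call a seen chain *settled* if $H_\gamma(p)\subseteq F$, and let $\nu$ be the number of settled chains. The *mass* of the query is

$$
\mu=2\nu+|S|/q.
$$

Let $\mu^*$ be the sum on the right-hand side of (5). Initially $\mu\ge\mu^*-1$, since each of at most $q$ seen chains loses less than $1/q$.

*One round.* A round reduces $q$ to $q'$, using a number $z\in(0,1)$:

$$
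(q',z)=\big(q/4,\ 1-1/\sqrt q\big)\ \text{ if }q>q_0,\qquad(q',z)=(1,\ 1/K)\ \text{ if }q=q_0.
$$

Order the segments of each family by Lemma 4. Split the copies of each agent into $q'$ groups of equal size. Keep one copy from each group, chosen independently and uniformly.

For $T\in\mathcal T(\sigma)$, let $Y_T$ count the segments of $T$ whose copy is kept. The segments of a trace have distinct copies. Hence $Y_T$ is a sum of independent 0-1 variables, one for each group, and

$$
\mathbb E\,z^{Y_T}\le\exp\big(-(1-z)|T|q'/q\big).\tag{7}
$$

Call $T$ *bad* if

$$
Z_T:=\frac{z^{Y_T}}{4\Delta q^2|T|^4\,\mathbb E\,z^{Y_T}}>1.
$$

For each $\sigma=(\gamma,V)$ such that $\mathcal T(\sigma)$ contains a bad set, add $V\cap H_\gamma$ to $F$. This completes the round. After the last round, $W$ is the union of $F$ and the remaining copies.

*The cost.* The new potential is at most

$$
c(F)+\frac1{q'}\sum_{V\text{ kept}}c(V)+\sum_\sigma c(\sigma)\sum_{T\in\mathcal T(\sigma)}Z_T,\tag{8}
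$$

where $F$ is the set before the round. By Lemma 4 and (6), the expectation of (8) is at most $(1+1/q)\Phi$.

The conditional expectations of $z^{Y_T}$ are explicit products of rational numbers. We can therefore fix the choices one group at a time, in polynomial time, so that (8) does not exceed its expectation. Over all rounds, $\Phi$ grows by a factor of at most $\exp(4/(3q_0))\le1+1/K$. Since $c(W)$ is at most the final potential, the cost bound follows.

*The mass.* The following estimates hold for every outcome of a round. Fix a query. Let $T$ be the longest final part of the ordered set $S$ that is either empty or not bad. Put $\xi=|T|/q\le\mu$, and let $r$ be the number of seen chains that become settled in the round.

For $\sigma\in S\setminus T$ the set $S_\sigma$ is bad, so the chain of $\sigma$ becomes settled. Hence $|S\setminus T|\le qr$. Among the kept segments of $T$, at most $q'r$ belong to newly settled chains, and the others remain in the trace. So the new mass satisfies

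$$
\mu'\ge2(\nu+r)+\frac{Y_T-q'r}{q'}\ge\mu-\xi+\frac{Y_T}{q'}.\tag{9}
$$

Suppose that $T\ne\emptyset$. Then $\ln|T|\le\ln(qK)+\xi/K$. Also $\ln(4q^2)+4\ln(qK)\le9\ln q$, because $q\ge K^2$. As $T$ is not bad, (7) gives

$$
Y_T\ln(1/z)\ge\big((1-z)q'-4/K\big)\xi-\ln\Delta-9\ln q.\tag{10}
$$

This inequality is trivial when $T=\emptyset$.

In a round with $q>q_0$ we have $\ln(1/z)\le1/(\sqrt q-1)$ and $(1-z)q'-4/K\ge\sqrt q/4-1$. Then (9) and (10) yield

$$
\mu'\ge\Big(1-\frac5{\sqrt q}\Big)\mu-\frac{4(K+9\ln q)}{\sqrt q}.
$$

Summing over $q=4q_0,16q_0,\dots$, we have

$$
\sum\frac1{\sqrt q}\le\frac1K,\qquad\sum\frac{\ln q}{\sqrt q}=\frac{\ln(16q_0)}{\sqrt{q_0}}\le\frac{\ln(64K^2)}K<0.134.
$$

The additive losses thus total less than 9. So $\mu\ge(1-5/K)\mu^*-10$ before the last round.

In the last round, (9), (10) and $\ln K\ge1$ give

$$
\mu'\ln K\ge\Big(1-\frac5K\Big)\mu-\ln\Delta-9\ln(4K^2)\ge\Big(1-\frac{10}K\Big)\mu^*-\ln\Delta-25\ln K.
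$$

With one copy per agent, $\mu'$ is at most twice the number of seen chains with $H_\gamma(p)\subseteq W$. This proves (5). □

### 3.2 Rounding a fractional solution

From now on, $K$ is the least integer with $K\ge100$ and

$$
K-60\ln K\ge\ln(1+\log_2P).\tag{11}
$$

Thus $K=\ln\ln P+O(\ln\ln\ln P)$ as $P\to\infty$.

**Proposition 6** *Let $w\in[0,1]^E$ vanish on the bounds of infinite charge, and let $B=\{e:w_e\ge1/K\}$. Suppose that $w$ satisfies (3) for this set $B$ and all rows violated by $B$. Then a feasible set of cost at most $(K+1)\,cw$ can be found in polynomial time.*

*Proof.* We apply Lemma 5 with $E'=E\setminus B$ and $\pi=Kw$. Bounds of infinite charge have $\pi_e=0$ and are never selected, so we may give them cost 0. We abbreviate $A^i_a(B)$ to $A^i_a$.

*The chains.* The periods form one family, with parameter 1. Each period $t$ with $C_t(B)<\infty$ has one chain, with key $t$, interval $[1,D^0_n]$ and sets $H_t(v)$.

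The items $1,\dots,m$ have one family for each pair $(\lambda,\ell)$, where $\lambda\in\{1,2,4,\dots\}$, $\lambda\le P$ and $1\le\ell\le2K$. For an item $i$ and an integer $k$, put

$$
J=\{a\in\{0,\dots,n\}:\ \lambda(k-1)<A^i_a\le\lambda k\},\qquad\theta=\lambda(k+\ell).
$$

If $J\ne\emptyset$ and $\theta\le D^i_n$, the family contains a chain $\gamma$ with interval $J$, key $\min\{b:D^i_b\ge\theta\}$ and sets

$$
H_\gamma(a)=\{e\in E^i\setminus B:\ t_e\ge a,\ U_e<\theta\}.
$$

These sets are nonempty and decrease with $a$. An item has at most $n+1$ chains in a family, and their intervals are disjoint.

If $e\in H_\gamma$, then $\lambda(k-1)<U_e<\lambda(k+\ell)$. So $e$ occurs in at most $\ell+1\le2K+1$ chains of each family. Therefore (4) holds if all item families receive the parameter

$$
\Delta=6K^2\big(1+\lfloor\log_2P\rfloor\big).
$$

By (11), $\ln\Delta\le K-58\ln K+2\le K$. Let $W$ be the set given by Lemma 5. Then $c(B\cup W)\le(K+1)\,cw$. We show that $B\cup W$ is feasible.

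*The gains.* Fix a row $(I,a,b)$ violated by $B$, with deficit $R$. For $1\le v\le R$, let $n_{\rm it}(v)$ and $n_{\rm per}(v)$ count the items and the periods of this row that gain at least $v$ from $W$. By Proposition 2, it suffices to prove that

$$
\sum_{v=1}^R\big(n_{\rm it}(v)+n_{\rm per}(v)\big)\ge R.\tag{12}
$$

Querying the period family at position $v$, with keys in $(a,b]$, gives

$$
2\ln K\cdot n_{\rm per}(v)\ge(K-10)\beta(v)-25\ln K.\tag{13}
$$

Suppose that $I=\{1,\dots,m\}$. Put $\eta=1+2/K$ and $v^+=\lfloor\eta v\rfloor$. We claim that

$$
2\ln K\cdot n_{\rm it}(v)\ge(K-10)\alpha(v^+)-\ln\Delta-25\ln K.\tag{14}
$$

If $v>P$, then $\alpha(v^+)=0$ and the claim is trivial. Otherwise take $\lambda=1$ if $v\le2K$, and take the power of two with $K<v/\lambda\le2K$ if $v>2K$. Let $\ell=\lceil v/\lambda\rceil$. For every item with $A^i_a<\infty$, the value $\theta=\lambda(\lceil A^i_a/\lambda\rceil+\ell)$ satisfies

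$$
v\le\theta-A^i_a\le v+2(\lambda-1)\le v^+.
$$

Query the family $(\lambda,\ell)$ at position $a$, with keys at most $b$. The chain of item $i$ is seen exactly when $\theta\le D^i_b$, and then $H_\gamma(a)=H^i(\theta-A^i_a)$. If this set lies in $W$, the item gains at least $v$. On the other hand, every item with $L_i\ge v^+$ has a seen chain, and its set is contained in $H^i(v^+)$. So (5) implies (14).

Next we show that

$$
\sum_{v=1}^R\alpha(v^+)\ge\Big(1-\frac4K\Big)\sum_{v=1}^R\alpha(v).\tag{15}
$$

The function $\alpha$ is a nonnegative combination of indicator functions of intervals $[1,L]$, so it is enough to consider one of these. Put $L'=\min\{L,R\}\ge1$. The number of $v\ge1$ with $v^+\le L'$ is at least

$$
(L'+1)/\eta-1\ge(2/\eta-1)L'\ge(1-4/K)L',
$$

which proves (15).

Summing (13) and (14) over $v$, and using (15) and (3), we obtain

$$
2\ln K\sum_{v=1}^R\big(n_{\rm it}(v)+n_{\rm per}(v)\big)\ge(K-14-\ln\Delta-50\ln K)R\ge(8\ln K-16)R\ge2R\ln K.
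$$

This is (12).

Finally, suppose that $I=\{0\}$. Then $\alpha(v)\le1/K$, so (3) gives $\sum_{v\le R}\beta(v)\ge(1-1/K)R$. Now (12) follows from (13) alone, since $K-11-25\ln K\ge2\ln K$. □

This leads to our main result.

**Theorem 7** *Let $K=\ln\ln P+O(\ln\ln\ln P)$ be defined by (11).*

*(a) For every feasible instance in step form, the optimal cost is at most $(K+1)\min\{cw:w\in Q\}$.*

*(b) There is a deterministic polynomial-time algorithm that, for every feasible instance of (1), finds a plan of cost at most $K+2$ times the optimum.*

*Proof.* Part (a) follows from Proposition 6.

For (b), set $\varepsilon=1/(3K)$ and pass to step form. We proceed as in [4]. Given a number $\zeta$, run the ellipsoid method [11] on $\{w\in Q:cw\le\zeta\}$. At each trial point, check only the bounds on the variables, the constraint $cw\le\zeta$, and the inequalities required in Proposition 6. If one of them fails, it provides a separating hyperplane. If none fails, stop and round. In polynomial time we either obtain a feasible set of cost at most $(K+1)\zeta$, or prove that the optimum exceeds $\zeta$.

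Let $c_{\min}$ be the smallest charge. Try $\zeta=0$ and then $\zeta=c_{\min}(1+\varepsilon)^j$ for $j=0,1,\dots$. The first success occurs after polynomially many trials, with $\zeta$ at most $1+\varepsilon$ times the optimum. Proposition 1 supplies a plan. Including the loss from passing to step form, the ratio is at most $(1+\varepsilon)^2(K+1)\le K+2$. □

**Remark 8** The right-hand side of (11) may be replaced by $m$. Indeed $\alpha(v)\le m/K$, so the item families can then be omitted and every row treated like those with $I=\{0\}$. In particular, for a single item with arbitrary capacities and arbitrary costs in step form, the integrality gap of $Q$ is bounded by an absolute constant.

## 4 Lower bounds

### 4.1 Constant capacities

Take a set cover instance with elements $1,\dots,N$ and sets $S_1,\dots,S_m$. By duplicating sets, we may assume that every element lies in at least two of them. Put $\omega=m+1$. We create $N$ periods and $m$ items, with cumulative demands

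$$
D^i_t=\begin{cases}\omega^t&\text{if }t\in S_i,\\ \omega^{t-1}&\text{otherwise.}\end{cases}
$$

These are nondecreasing in $t$. Let $\Gamma_0=0$ and $\Gamma_t=D^0_t-\omega^t$. Since $\omega^t\le\Gamma_t<\omega^{t+1}$ for $t\ge1$, the capacities $C_t=\Gamma_t-\Gamma_{t-1}$ are positive. The only costs are unit fixed charges on the initial stocks. We call this the *basic instance*.

By Proposition 1, a set $W$ of items allowed to have initial stock is feasible if and only if

$$
\sum_{i\in W}D^i_t\ge\omega^t\qquad\text{for }1\le t\le N.
$$

As $m\omega^{t-1}<\omega^t$, this holds exactly when $W$ is a cover.

**Theorem 9** *For every $\varepsilon>0$, it is NP-hard to approximate (1), with demands written in binary, within a factor $(1-\varepsilon)\ln\ln P$ on instances with large $P$. This holds even if the capacity is constant, one item has stock upper bound 0, and the only cost is a unit fixed charge for each other item and each period with positive stock.*

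*Proof.* Dinur and Steurer [8] proved that, for every $\delta>0$, approximating set cover within $(1-\delta)\ln N$ is NP-hard on instances with $m$ polynomial in $N$.

Precede the basic instance by $L=mN^2$ periods with no demand and $C_t=0$. Impose the unit fixed charge on all stocks, including the initial ones. Then give every period the capacity $C=\omega^{N+1}$, and add a non-storable item with demands $C-C_t$.

In any plan, the items with positive initial stock form a cover $W$, and the cost is at least $(L+1)|W|$. Conversely, a cover $W$ gives a plan of cost at most

$$
(L+1)|W|+mN\le(1+1/N)(L+1)|W|.
$$

Moreover $P\le(L+N)\omega^{N+1}$, so $\ln\ln P\le\ln N+O(\ln\ln N)$. A ratio $(1-\varepsilon)\ln\ln P$ would therefore give ratio $(1-\varepsilon/2)\ln N$ for set cover when $N$ is large. □

The next bound is unconditional. It concerns the multi-item version of the discrete lot-sizing model of [7].

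**Theorem 10** *There are instances with arbitrarily large $P$, unit capacities, and unit fixed charges on the initial stocks as the only costs, for which the integrality gap of $Q$ is at least $\ln\ln P-O(\ln\ln\ln P)$. In these instances $\ln\ln n=\ln\ln P+o(1)$.*

*Proof.* In the basic instance, replace period $t$ by $C_t$ periods of unit capacity, with the demands in the last of them. The feasible sets are unchanged, and $P=\omega^N\le n<\omega^{N+1}$.

We claim that every fractional cover $w$, extended by zeros on the production bounds, lies in $Q$. A row with deficit $R>0$ has $I=\{1,\dots,m\}$ and $a=0$. Let $t$ be the last original period completed by time $b$. Then $t\ge1$ and $R\le\omega^t-\sum_{i\in B}D^i_t$. So no item in $B$ covers $t$, and each item $i$ with $t\in S_i$ has $L_i=\omega^t\ge R$. Hence $\alpha(v)\ge\sum_{i:t\in S_i}w_i\ge1$ for all $v\le R$, and (3) holds.

We finish with a standard random construction. For a large integer $r$, let $k=r^2$, $m=k^2$ and $N=\lceil me^{r+1}\rceil$. Place each element, independently, in $k$ distinct sets chosen uniformly. The vector with all entries $1/k$ is a fractional cover of cost $k$.

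A fixed collection of $rk$ sets misses a given element with probability at least $(1-r/(k-1))^k\ge e^{-r-1}$. It is therefore a cover with probability at most $e^{-m}$. There are at most $2^m$ collections, so for some outcome none of them is a cover. The gap then exceeds $r$, while $\ln\ln P=r+O(\ln r)$. □

### 4.2 Small data and capacity scenarios

The demands in Theorem 9 are exponentially large. We now show that large numbers are unnecessary when the capacity is uncertain.

In the *scenario problem* we are given an instance in step form and a list of scenarios $\bar C\in\mathbb Z^n_+$. In scenario $\bar C$, the level of each production bound in period $t$ is raised by $\bar C_t$. We seek a set $W$ of minimum cost that is feasible in every scenario. The plan may depend on the scenario.

We need a version of Feige's theorem [9] for small sets. That his reduction can be adapted to small sets was observed by Trevisan [15]. Since we need sets of slowly growing size, we give the argument in the appendix.

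**Lemma 11** *Fix $0<\varepsilon<1/4$ and an integer $c\ge1$. For a 3SAT formula of large size $\phi$, let $M=\lceil(\ln\phi)^c\rceil$. In time $2^{(\ln\phi)^{O(1)}}$ one can construct a number $\kappa$ and a set cover instance with $m$ sets and $N$ elements such that:*

*(a) $\ln(mN)=O(\ln\phi\cdot\ln\ln M)$;*

*(b) each element shares a set with at most $M(\ln M)^{O(1)}$ other elements;*

*(c) if the formula is satisfiable, there is a cover with $\kappa$ sets, and otherwise every cover has more than $(1-2\varepsilon)\kappa\ln M$ sets.*

**Theorem 12** *Consider the scenario problem with all numbers written in unary, and let $\Lambda$ be the input length. It has a deterministic polynomial-time algorithm with ratio $(1+o(1))\ln\ln\Lambda$. For every $\delta>0$, it has no polynomial-time algorithm with ratio $(1-\delta)\ln\ln\Lambda$ for large $\Lambda$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\ln\phi)^{O(1)}})$, where $\phi$ denotes the input size.*

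*Proof.* A scenario subtracts $\sum_{a<t\le b}\bar C_t$ from the deficit of each row and changes none of the sets $H^i(v)$ and $H_t(v)$. Impose (3) for every scenario. The chains in Proposition 6 do not depend on the deficits, so the same set $B\cup W$ serves all scenarios. The algorithm of Theorem 7 thus applies, and $P\le\max\{16,\Lambda\}$.

For the lower bound, take the instance of Lemma 11 with $\varepsilon\le\delta/4$ and $c\ge1/\varepsilon$. By (b), we can greedily assign colours $\tau(j)\in\{1,\dots,\bar\tau\}$ to the elements, with $\bar\tau\le M^{1+o(1)}$, so that no set contains two elements of one colour. Number the elements $1,\dots,N$ by nondecreasing colour. Number them again, as $b(j)\in\{N+2,\dots,2N+1\}$, by nondecreasing colour but in reverse order within each colour. Let $\omega=m+1$ and $n=2N+1$.

There is one item for each set $S_i$, and it has no demand up to period $N+1$. For each element $j$:

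- The stock of item $i$ in period $j$ has an upper bound $u^i_j$ of infinite charge. It equals $\omega^{\tau(j)}$ if $S_i$ contains an element $j'\le j$ of colour $\tau(j)$, and $\omega^{\tau(j)-1}$ otherwise.
- The cumulative demand $D^i_{b(j)}$ equals $\omega^{\tau(j)}$ if $S_i$ contains an element $j'\ge j$ of colour $\tau(j)$, and $\omega^{\tau(j)-1}$ otherwise.

Both sequences are nondecreasing in time. By the choice of colours, $\min\{u^i_j,D^i_{b(j)}\}$ equals $\omega^{\tau(j)}$ if $j\in S_i$, and $\omega^{\tau(j)-1}$ otherwise.

The only finite charges are unit fixed charges on the stocks of period $N+1$. Each period has a production bound of level 0 and infinite charge, so the scenario determines the capacities. There is one scenario for each element $j$. It has capacity $D^0_n$ in periods $t\le j$ and $t>b(j)$, capacity $D^0_{b(j)}-\omega^{\tau(j)}\ge0$ in period $N+2$, and capacity 0 elsewhere.

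In scenario $j$, the stocks are constant from period $j$ to period $N+1$. An item in $W$ can carry any amount up to $u^i_j$ that it needs, and the other items carry nothing. So $W$ is feasible in this scenario exactly when

$$
\sum_{i\in W}\min\{u^i_j,D^i_{b(j)}\}\ge\omega^{\tau(j)},
$$

that is, when $W$ covers $j$. Hence the feasible sets are the covers.

The unary length satisfies $\Lambda\le(mN)^{O(1)}\omega^{\bar\tau}$. By (a), $\ln\Lambda\le M^{1+o(1)}\ln\phi$. Thus $\Lambda$ is quasi-polynomial in $\phi$, and $\ln\ln\Lambda\le(1+\varepsilon+o(1))\ln M$. For large $\phi$ we have $(1-\delta)\ln\ln\Lambda\le(1-2\varepsilon)\ln M$. By (c), an algorithm with this ratio decides 3SAT in quasi-polynomial time. □

## 5 Concluding remarks

For problem (1), the inequalities (3) give the best worst-case guarantee in terms of $P$ that any polynomial-time method can give, up to lower-order terms, unless NP can be solved in polynomial time. The result is asymptotic. We have not optimized the constants, the value of $K$ in (11) always exceeds 300, and we have not tested the inequalities computationally.

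For unary data and no scenarios, Theorem 10 shows that our analysis of $Q$ is tight. We have not shown that a different method cannot achieve a constant ratio in that case.

Finally, our model excludes backlogging and item-specific set-ups, and we have not addressed the questions on exact single-item convex hulls raised in [7].

## References

[1] A. Atamtürk and S. Küçükyavuz. Lot sizing with inventory bounds and fixed costs: Polyhedral study and computation. *Operations Research*, 53(4):711–730, 2005.

[2] N. Bansal and K. Pruhs. The geometry of scheduling. *SIAM Journal on Computing*, 43(5):1684–1698, 2014.

[3] N. Bansal and K. Pruhs. Weighted geometric set multi-cover via quasi-uniform sampling. *Journal of Computational Geometry*, 7(1):221–236, 2016.

[4] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *Proceedings of SODA*, pages 106–115, 2000.

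[5] T. M. Chan, E. Grant, J. Könemann, and M. Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In *Proceedings of SODA*, 2012.

[6] C. Chekuri and K. Quanrud. On approximating (sparse) covering integer programs. In *Proceedings of SODA*, 2019.

[7] M. Di Summa and L. A. Wolsey. Lot-sizing with stock upper bounds and fixed charges. CORE Discussion Paper 2009/25, Université catholique de Louvain, 2009.

[8] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proceedings of STOC*, 2014.

[9] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

[10] A. Fielbaum, I. Morales, and J. Verschae. A water-filling primal-dual algorithm for approximating non-linear covering problems. arXiv:1912.12151, 2019.

[11] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

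[12] R. Levi, A. Lodi, and M. Sviridenko. Approximation algorithms for the capacitated multi-item lot-sizing problem via flow-cover inequalities. *Mathematics of Operations Research*, 33(2):461–474, 2008.

[13] S. Li. Constant approximation algorithm for non-uniform capacitated multi-item lot-sizing via strong covering inequalities. In *Proceedings of SODA*, 2017.

[14] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803, 1998.

[15] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. In *Proceedings of STOC*, 2001.

[16] C. P. M. van Hoesel and A. P. M. Wagelmans. Fully polynomial approximation schemes for single-item capacitated economic lot-sizing problems. *Mathematics of Operations Research*, 26(2):339–357, 2001.

[17] M. Van Vyve and F. Ortega. Lot-sizing with fixed charges on stocks: the convex hull. *Discrete Optimization*, 1(2):189–203, 2004.

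[18] K. Varadarajan. Weighted geometric set cover via quasi-uniform sampling. In *Proceedings of STOC*, 2010.

## A Proof of Lemma 11

We use the following consequence of the PCP theorem and parallel repetition [14]; see [9, §2]. There is a constant $\rho>0$ such that, for every $r\ge1$, a formula of size $\phi$ can be transformed in time $\phi^{O(r)}$ into a biregular bipartite graph with sides $\mathcal U,\mathcal V$ and the following properties.

- The degrees are at most $5^r$, and each side has a label set of size at most $7^r$.
- Each edge $uv$ has a map $\psi_{uv}$ from the labels of $u\in\mathcal U$ to those of $v\in\mathcal V$. A labelling satisfies the edge if $\psi_{uv}$ sends the label of $u$ to the label of $v$.
- If the formula is satisfiable, some labelling satisfies all edges. Otherwise none satisfies more than a fraction $2^{-\rho r}$ of them.

Let $k=\lceil2/\varepsilon\rceil$ and $s=(1-\varepsilon)k\ln M$. Choose $r=O(\ln\ln M)$ with $2^{-\rho r}<\varepsilon/(ks)^2$.

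*Partitions.* For each label $y$ of $\mathcal V$, we need a partition of $\{1,\dots,M\}$ into classes $\Pi(y,1),\dots,\Pi(y,k)$. We require that no collection of at most $s$ classes with distinct labels covers $\{1,\dots,M\}$.

Assign the points to classes independently and uniformly. A fixed collection misses a given point with probability at least

$$
(1-1/k)^s\ge e^{-s/(k-1)}\ge M^{-1+\varepsilon/2}.
$$

So it covers all points with probability at most $\exp(-M^{\varepsilon/2})$. There are at most $(k7^r+1)^s=\exp(O(\ln M\ln\ln M))$ collections. Hence suitable partitions exist for large $M$, and exhaustive search finds them in time $2^{M^{O(1)}}$.

*The instance.* The elements are the tuples $(v,u_1,\dots,u_k,p)$, where $v\in\mathcal V$, the $u_j$ are neighbours of $v$ (repetitions are allowed), and $1\le p\le M$. There is a set $(u,x)$ for each $u\in\mathcal U$ and each label $x$ of $u$. It contains the element above if, for some $j$, we have $u_j=u$ and $p\in\Pi(\psi_{uv}(x),j)$. Put $\kappa=|\mathcal U|$.

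Property (a) is immediate. A set has at most $5^{r(k+1)}M$ elements, and an element lies in at most $k7^r$ sets, which gives (b). A labelling that satisfies all edges selects $\kappa$ sets, and these cover every element.

Conversely, suppose that there is a cover with at most $(1-2\varepsilon)\kappa\ln M$ sets. Let $\mathcal L(u)$ be the set of labels $x$ such that $(u,x)$ is in the cover. Choose $v$ uniformly, and choose its neighbours $u_1,\dots,u_k$ independently and uniformly. By biregularity, each $u_j$ is uniform on $\mathcal U$. By Markov's inequality, $\sum_j|\mathcal L(u_j)|\le s$ with probability at least $\varepsilon$.

In that event, the classes $\Pi(\psi_{u_jv}(x),j)$ with $x\in\mathcal L(u_j)$ number at most $s$ and cover $\{1,\dots,M\}$. Two of them must be different classes of the same partition. So there are $j\ne j'$, $x\in\mathcal L(u_j)$ and $x'\in\mathcal L(u_{j'})$ with $\psi_{u_jv}(x)=\psi_{u_{j'}v}(x')$.

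Give each $u$ an independent uniform label from $\mathcal L(u)$, or any label if $\mathcal L(u)$ is empty. In the event above, the labels of $u_j$ and $u_{j'}$ have the same image at $v$ with probability at least $1/s^2$. If $u_j=u_{j'}$, they do so with certainty. Thus, for some fixed pair $j\ne j'$, the images agree with overall probability at least $\varepsilon/(ks)^2$.

Now label each $v$ with the image of the label of a random neighbour. The expected fraction of satisfied edges is at least $\varepsilon/(ks)^2>2^{-\rho r}$. Hence the formula is satisfiable, which proves (c). □
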